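# Ordinal Markov Potential Games Are as Hard as General Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov potential game, independent policy gradient reaches an approximate Nash policy in polynomially many steps. Leonardos, Overman, Panageas and Piliouras, who proved this, also observed that very simple coordination problems have no exact potential. They proposed *ordinal* Markov potential games, in which the potential need only record whether a deviation helps or hurts. How much of the theory survives this relaxation? We show that convergence can survive while every computational advantage is lost. Computing an inverse-polynomially approximate Nash policy of an ordinal Markov potential game is PPAD-complete, as it is for unrestricted Markov games. This holds for explicitly given turn-based games with two actions, discount factor $1/2$ and a $C^\infty$ potential, and also for one-state polymatrix games. Deterministic Nash policies exist in these games, but finding one is NP-hard, and so is recognizing the class. With small steps, policy gradient reaches an approximate Nash policy from every initialization. Unconditionally, however, it can need $2^{\Omega(\sqrt n)}$ iterations with $n$ agents, for every choice of step sizes.

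## 1 Introduction

Computing stationary Nash policies of general-sum Markov games is PPAD-complete [8, 9, 15]. Much of the theory of multi-agent reinforcement learning therefore looks for structure that makes learning possible. On the cooperative side, the central model is the *Markov potential game* (MPG) [17, 22], which extends the potential games of Monderer and Shapley [18]. In an MPG one function reproduces the change in value caused by every unilateral deviation. Independent policy gradient is then gradient ascent on that function, and it finds an $\epsilon$-Nash policy in $O(1/\epsilon^2)$ iterations.

Exact agreement of value differences is a fragile requirement. Leonardos et al. [17] give a two-state coordination problem that violates it, and they introduce *ordinal* MPGs (OMPGs), in which only the signs of the differences must agree. At the end of their Section 4 they argue that policy gradient still converges asymptotically when the ordinal potential is differentiable. They obtain no rate, and they attribute this to the lack of a smoothness bound for the potential.

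**Model and Informal Statement of Results.** An ordinal potential is a strong assumption. It must order all unilateral deviations between *randomized* policies, so it excludes every improvement cycle, however small. This suggests the following question.

> *Does the existence of an ordinal potential make Nash policies easier to learn, or to compute, than in an arbitrary Markov game?*

We answer it in the negative.

**Theorem 1.1 (Hardness of OMPGs, informal).** *Computing an $\epsilon$-Nash policy of a turn-based OMPG is PPAD-complete for inverse-polynomial $\epsilon$. Hardness holds with two actions per state, discount factor $1/2$ and a $C^\infty$ potential.*

Thus an algorithm for OMPGs that is polynomial in the size of the game and $1/\epsilon$ would give one for all explicitly described Markov games. Smoothness is not the obstacle, since our potential can be rescaled to be 1-smooth. For policy gradient itself we need no complexity assumption.

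**Theorem 1.2 (Policy gradient, informal).** *In the games of Theorem 1.1, independent policy gradient with a sufficiently small step size reaches an $\epsilon$-Nash policy from every initialization. For some of these games, some initialization and $\epsilon=1/\mathrm{poly}(n)$, it needs $2^{\Omega(\sqrt n)}$ iterations, whatever step sizes the agents use.*

**Theorem 1.3 (Structure of OMPGs, informal).** *For the same kind of games:*

- *(a) finding a deterministic $\epsilon$-Nash policy of an OMPG is NP-hard, although one exists;*
- *(b) deciding whether a game is an OMPG is NP-hard;*
- *(c) an ordinal potential cannot be constructed in polynomial time unless NP = coNP.*

**Technical Overview.** Given a formula $\varphi$, we build a game whose improvement dynamics run through all truth assignments. A counter advances only past assignments that violate $\varphi$. When it overflows, a ring of four latches erases it and restarts it. If $\varphi$ is unsatisfiable, this goes on forever. A single satisfying assignment cuts the loop, and we show that it removes *every* improvement cycle. The resulting potential depends on that assignment, so knowing that a potential exists does not help an algorithm.

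The main difficulty is the restart. It is impossible under a weighted potential, so some interactions must be asymmetric. With randomized policies, however, asymmetry typically creates small cycles around points where several agents are indifferent. We arrange that at every profile some part of the ring strictly prefers action 0, and that the rest of the game has a weighted potential. Six regimes suffice. We order them and glue their potentials into one smooth function.

The second difficulty is that even an unsatisfiable formula gives a game with a mixed equilibrium. We design the ring so that, at every unwanted equilibrium, one designated coordinate lies in an interval where it is almost indifferent. At the ends of this interval it satisfies the optimality conditions of a *minimizer*. We then couple many rings through a min-max problem. Every equilibrium either satisfies $\varphi$ or solves that problem, which is PPAD-hard [7].

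**Other works on potentials and hardness.** Later analyses of independent learning sharpen or extend the guarantees for exact MPGs, for example [10, 14]. In exact potential games, finding pure equilibria is PLS-complete [12]. Finding highly accurate mixed equilibria is complete for CLS = PPAD ∩ PLS [5, 13], even in network coordination games [4]. With an exact or weighted potential, the potential can be recovered from the payoffs, so PPAD-hardness there would imply PPAD ⊆ PLS. Exponential lower bounds are known for follow-the-regularized-leader in exact potential games [2], where projected gradient ascent is polynomial.

The closest work is [21], from which we take the idea that a *withheld* potential need not help. It proves that gradient descent is PPAD-complete when only a circuit for the gradient is given. An exact potential of a game cannot be withheld in this way, and our incentives are explicit affine functions, so a different construction is needed. We also borrow geometrically weighted gates and counters from local search [16, 20]. Making unwanted solutions solve a second hard problem follows [6, 13], and encoding a static game in a turn-based one follows [8, 15]. Feedback loops that are invisible at each single point have an analogue in Boolean networks [19].

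## 2 Preliminaries

**Markov Games.** There are $n$ agents, finitely many states and actions, rewards in $[-1,1]$, and a fixed discount factor $\gamma$. We write $V^i_s(\pi)$ for the discounted value of agent $i$ from state $s$ under a stationary product policy $\pi$. A policy is *$\epsilon$-Nash* if $V_s^i(\pi_i',\pi_{-i})\le V_s^i(\pi)+\epsilon$ for all $i$, $s$ and $\pi_i'$. A game is *turn-based* if at each state the rewards and transitions depend on the action of only one agent. Such games are given by explicit tables.

**Definition 1 (Ordinal Markov Potential Game [17]).** A Markov game is an *OMPG* if there are functions $\Phi_s$ on policy profiles such that, for all $i,s,\pi,\pi_i'$,
$$\Phi_s(\pi_i',\pi_{-i})>\Phi_s(\pi)\iff V^i_s(\pi_i',\pi_{-i})>V_s^i(\pi).$$

**Independent Policy Gradient.** With the uniform initial distribution $\rho$, the agents simultaneously update
$$\pi_i\leftarrow \mathrm{Proj}\big(\pi_i+\eta\nabla_{\pi_i}V^i_\rho(\pi)\big).\tag{PGA}$$

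**Affine Games.** An *affine game* is a two-action polymatrix game. Player $u$ plays action 1 with probability $x_u$ and receives $x_ug_u(x)$, where
$$g_u(x)=\alpha_u+\sum_{v\ne u}J_{uv}x_v$$
is her *gain*. A point $x\in[0,1]^n$ is *$\delta$-stable* if $g_u(x)>\delta$ implies $x_u=1$, and $g_u(x)<-\delta$ implies $x_u=0$. A *smooth potential* is a $C^\infty$ function $\Phi$ with
$$\operatorname{sign}\partial_u\Phi(x)=\operatorname{sign}g_u(x)\qquad\text{for all }u\text{ and all }x\in[0,1]^n.$$

**Complexity.** Being an OMPG is a promise, and the potential is not part of the input. PPAD-hardness means that there is a polynomial-time reduction all of whose outputs satisfy the promise. We use the following result of Bernasconi, Castiglioni, Celli and Hollender; see also the concurrent work [3].

**Theorem 2.1 ([7, Theorem 5.1]).** *The following problem is PPAD-hard for inverse-polynomial $\beta$. Given a multilinear polynomial $G(z,y)$ of degree two, find $z,y\in[0,1]^d$ such that*
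$$(t-z_j)\,\partial_{z_j}G(z,y)\ge-\beta,\qquad (t-y_j)\,\partial_{y_j}G(z,y)\le\beta\qquad\text{for all } j\text{ and }t\in[0,1].$$

We call such a pair a *$\beta$-solution*. After dividing $G$ and $\beta$ by a polynomial factor, we may assume that the absolute values of the coefficients of $G$ sum to at most 1.

## 3 Structural Properties of Ordinal Potentials

**From Affine Games to Markov Games.** The first lemma lets us work with affine games throughout. Its proof is in Appendix A.

**Lemma 3.1 (Embedding).** *Consider an $n$-player affine game in which the absolute coefficients of each gain sum to at most $Z$, where $Z\ge1$. One can construct in polynomial time a turn-based game with $\gamma=1/2$, one terminal state, and one two-action state per agent, whose policies are the points $x\in[0,1]^n$, such that:*

- *(a) For each nonterminal $s$ we have $\partial_uV^u_s(x)=\lambda_{u,s}(x)g_u(x)/Z$, with $\lambda_{u,s}$ continuous and $0<\lambda_{u,s}\le1$. In particular, a smooth potential makes the game an OMPG.*
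- *(b) Let $0<\delta\le1$ and $\epsilon\le\delta^2/(12nZ^2)$. Every $\epsilon$-Nash policy can be rounded in polynomial time to a $\delta$-stable point, moving each coordinate by at most $\delta/2$. Deterministic policies are left unchanged.*

**Local Potentials.** Players who strictly prefer action 0 impose no symmetry conditions.

**Lemma 3.2.** *Let $D$ be a set of players. Suppose there are positive weights with $w_uJ_{uv}=w_vJ_{vu}$ for all $u,v\notin D$. Then there is a polynomial $\Psi$ such that $\operatorname{sign}\partial_u\Psi(x)=\operatorname{sign}g_u(x)$ for all $u$, at every $x$ where all players in $D$ have negative gain.*

*Proof.* Put $J_{uu}=0$ and
$$\Psi=\sum_{u\notin D}w_ux_u\Big(\alpha_u+\tfrac12\sum_{v\notin D}J_{uv}x_v+\sum_{v\in D}J_{uv}x_v\Big)-\Omega\sum_{v\in D}x_v .$$
For $u\notin D$ we get $\partial_u\Psi=w_ug_u$. If the constant $\Omega$ is large, then $\partial_v\Psi<0$ on the whole cube for every $v\in D$. ∎

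**Gluing.** Fix thresholds $\tau_u\in(0,1/2)$. A *pattern* is a set $U$ of players. It *fits* $x$ if $x_u\ge\tau_u$ for $u\in U$ and $x_u\le2\tau_u$ for $u\notin U$.

**Lemma 3.3 (Gluing).** *Suppose each pattern $U$ is assigned an integer $\operatorname{rk}(U)$ and a polynomial $\Psi_U$ with the following properties.*

- *(G1) If $U$ fits $x$, then $\operatorname{sign}\partial_u\Psi_U(x)=\operatorname{sign}g_u(x)$ for all $u$.*
- *(G2) For $u\notin U$, one of two things holds. Either $U$ and $U\cup\{u\}$ have the same rank and polynomial, or $\operatorname{rk}(U\cup\{u\})<\operatorname{rk}(U)$ and $g_u<0$ at every point that $U$ fits.*

*Then the game has a smooth potential.*

*Proof.* Scale the polynomials by a common positive factor so that $|\Psi_U|\le1/2$ on the cube, and let $F_U=\operatorname{rk}(U)+\Psi_U$. Choose smooth nondecreasing functions $\chi_u$ equal to 0 on $[0,\tau_u]$ and to 1 on $[2\tau_u,1]$. Let a random pattern $U$ contain each $u$ independently with probability $\chi_u(x_u)$. It fits $x$ almost surely.

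The function $\Phi(x)=\mathbb E[F_U(x)]$ is smooth, and
$$\partial_u\Phi(x)=\mathbb E[\partial_u\Psi_U(x)]+\chi_u'(x_u)\,\mathbb E\big[F_{U\cup\{u\}}(x)-F_{U\setminus\{u\}}(x)\big].$$
By (G1), the first term has the sign of $g_u(x)$. If $\chi_u'(x_u)\neq0$, then $U\setminus\{u\}$ also fits $x$. By (G2), the second term therefore vanishes when $g_u(x)\ge0$ and is nonpositive otherwise. ∎

## 4 A Game That Hides Its Potential

This section proves the following theorem, from which the hardness results follow.

**Theorem 4.1.** *Given a CNF formula $\varphi$ and a pair $(G,\beta)$ as in Theorem 2.1, one can construct in polynomial time an affine game with polynomially bounded coefficients, and an inverse-polynomial $\delta$, such that:*

- *(a) if $\varphi$ is satisfiable, the game has a smooth potential;*
- *(b) every $\delta$-stable point yields a satisfying assignment of $\varphi$ or a $\beta$-solution for $G$;*
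- *(c) every $\delta$-stable point in $\{0,1\}^n$ yields a satisfying assignment.*

We identify players with their coordinates, and write $\langle X\rangle$ for the sum of the coordinates in a set $X$. The notation $\pm t$ stands for a quantity of absolute value at most $t$.

Let $\varphi$ have $m$ variables and $q\ge1$ clauses, and put $\sigma=1/(100q)$. For a clause $K$, let $K^+$ and $K^-$ index its positive and negative literals. An assignment $\xi$ is identified with the integer $\sum_k2^{k-1}\xi_k$.

### 4.1 The counter

Each counter player $u$ has a weight $w_u>0$ and an affine *input* $\ell_u$ that does not involve $u$. The counter's energy is
$$E_{\rm c}=\sum_u w_u\,u\,\ell_u .$$
Hence $\partial_uE_{\rm c}$ differs from $w_u\ell_u$ by at most the *load* $\sum_v w_v|\partial_u\ell_v|$ of $u$. The counter is switched on by an external player $\iota$.

A *relay* with trigger $\ell$, off-signal $f$ and length $T$ consists of a head $u_0$, links $u_1,\dots,u_T$, and an output $o$:

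| player | input | weight |
|---|---|---|
| $u_0$ | $\ell-16f$ | $64$ |
| $u_t$, $1\le t\le T$ | $u_{t-1}-\frac12-16f$ | $8^t$ |
| $o$ | $u_T-\frac12$ | $8^{T-1}$ |

The counter consists of the following *groups*. In their description, $f_k=1-\iota+\sum_{k<i\le m}p_i$.

- Group $C$ has a player $c_K$ for each clause, and a player $c$. Their inputs are
$$\ell_{c_K}=\tfrac12-\sum_{k\in K^-}(1-b_k)-\sigma^{-1}\sum_{k\in K^+}\langle B_k\rangle-f_0,\qquad \ell_c=\sum_Kc_K-\tfrac12 .$$
- For $1\le k\le m+1$, group $A_k$ contains a relay with output $o_k$, off-signal $f_k$, and trigger $c+\sum_{i<k}b_i-k+\frac12$. If $k\le m$, it also contains a player $p_k$ with input $o_k-b_k-\frac12$.
- For $1\le k\le m$, group $B_k$ is a relay with output $b_k$, off-signal $1-o_k$, and trigger
$$p_k-\tfrac12-\sigma^{-1}\Big\langle C\cup\bigcup_{i<k}(A_i\cup B_i)\Big\rangle .$$

All triggers are at most $1/2$, and all off-signals are nonnegative. Informally, $b$ is the current assignment and $C$ reports a violated clause. Group $A_k$ requests a carry into bit $k$, and $p_k$ erases the lower levels. Group $B_k$ sets the bit once they have been erased. The output $o_{m+1}$ reports overflow.

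**Weights.** Put $w_c=2^{10}(m+1)/\sigma$ and $w_{c_K}=16w_c$. Each of these players has load at most one eighth of its weight. Call the heads and the members of $C$ *light*. Let $\Gamma=\mathrm{poly}(m,q)$ be a power of 8 that bounds the total contribution of light players to any one load.

Give the $j$-th member of the list
$$p_1,b_1,o_1,\ \dots,\ p_m,b_m,o_m,\ o_{m+1},\ \iota$$
the weight $8^{4j}\Gamma$. This fixes the relay lengths, which are $O(m+\log q)$. Write $W=w_\iota$.

Apart from the inputs of light players, a list member occurs only in the inputs of earlier members and of the links of their relays. Since $16\sum_{t\le T}8^t<147\cdot8^{T-1}$, the load of the $j$-th member is at most
$$\Gamma+147\,\Gamma\sum_{1\le i<j}8^{4i}\le 8^{4j}\Gamma/16 .$$
Thus its load is at most one sixteenth of its weight.

### 4.2 The ring and the game

A *ring* consists of a counter, the player $\iota$, and four *latches* $L_\theta=\{a_\theta,r_\theta,h_\theta\}$, $\theta=1,\dots,4$. The game has $d$ disjoint rings and $d$ further players $y_1,\dots,y_d$. All players outside the counters have weight $W$.

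Choose a polynomially bounded integer $N\ge\max\{2^{17},21/\beta,n\}$ that also bounds the absolute coefficient sum of $\partial_uE_{\rm c}/w_u$ for every counter player. Put
$$\delta=\tau=N^{-10},\qquad \Lambda=N^{20}.$$

The *cues* of the latches are $e_1=o_{m+1}$, $e_2=h_1$, $e_3=r_2$ and $e_4=r_3$. With $\kappa_1=1$ and $\kappa_2=\kappa_3=\kappa_4=\frac12$, define
$$H=\sum_{\theta=1}^4\Big[N^{-\theta}a_\theta(2e_\theta-1)+\kappa_\theta N^{-\theta}r_\theta\big(a_\theta-\tfrac14\big)+N^\theta h_\theta\big(a_\theta-\tfrac12\big)\Big]-2\sum_{\theta=1}^3N^\theta a_\theta h_{\theta+1}+\iota(1-2h_1).$$
Using superscripts for rings, the total energy is
$$E=\sum_{j=1}^d\big(E_{\rm c}^j+WH^j\big)+\frac W{48N}\,G(z,y),\qquad z_j=4a_1^j-1 .$$
It is multilinear of degree two.

The gain $g_u$ is $\partial_uE/w_u$, with two modifications in each ring. Let $M$ be the union of the ring's counter, $\iota$ and $L_1$.

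1. **Rivals.** The pairs in $M\times L_3$, $L_2\times L_4$ and $\{\iota\}\times L_2$ are mutual *rivals*. Subtract from each gain $\Lambda$ times the sum of that player's rivals.
2. **Twist.** Subtract $2N^4h_1$ from the gain of $a_4$, and subtract $a_4$ from the gain of $h_1$.

Consequently,
$$w_uJ_{uv}=w_vJ_{vu}\quad\text{except for pairs in } M\times L_3\text{ and the pair }\{h_1,a_4\}\text{ of a ring.}\tag{1}$$
Without its rival term, each gain has absolute coefficient sum at most $4N^4$. With it, the sum is at most $Z=N^{22}$.

**The gains.** We list them *without the rival term*, which is always nonpositive. Call $c_K,c,p_k,o_k,b_k$ the *gates*. The load bounds give
$$g_u=\ell_u\pm\tfrac18\quad\text{for every gate }u.\tag{2}$$
This includes $o_{m+1}$, whose extra term from $H$ is at most $2\cdot8^4/N\le1/16$. In a relay,
$$g_{u_0}=\ell_{u_0}+\tfrac18u_1-\mathrm{drag},\qquad g_{u_t}=\ell_{u_t}+8u_{t+1}-\mathrm{drag}\ \ (0<t<T),\qquad g_{u_T}=\ell_{u_T}+\tfrac18o-\mathrm{drag}.\tag{3}$$
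The drag on $u$ lies in $[0,\Gamma/w_u]$. In $A_k$ it is a linear combination of the heads of the groups $B_i$ with $i>k$. In $B_k$ it is a linear combination of those heads and the clause players.

Finally, writing $h_5=h_1$,
$$\begin{aligned}
g_{a_\theta}&=N^{-\theta}(2e_\theta-1+\kappa_\theta r_\theta+\zeta_\theta)+N^\theta(h_\theta-2h_{\theta+1}),\\
g_{r_\theta}&=\kappa_\theta N^{-\theta}\big(a_\theta-\tfrac14\pm\tfrac4N\big),\\
g_{h_\theta}&=N^\theta\big(a_\theta-\tfrac12\pm\tfrac4N\big),\\
g_\iota&=1-2h_1\pm\tfrac1{16}.
\end{aligned}\tag{4}$$
Here $\zeta_1=\partial_{z_j}G/12$ in ring $j$, and $\zeta_2=\zeta_3=\zeta_4=0$. Since $z\in[-1,3]^d$, we have $|\zeta_1|\le1/4$.

### 4.3 Existence of the potential

Use the threshold $\sigma$ for counter players and $\tau$ for all others. Given a pattern $U$, call a set of players *lit* if it meets $U$, and *dark* otherwise.

**Lemma 4.2 (Who can rise).** *Suppose $U$ fits $x$. The following hold in every ring.*

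- *(a) A player with a rival in $U$ has negative gain.*
- *(b) If $L_\theta$ is dark and $e_\theta\notin U$, then all players of $L_\theta$ have negative gain.*
- *(c) Suppose a counter group is dark and one of its players has nonnegative gain.*
  - *If the group is $C$, then $\iota\in U$ and the assignment $\xi(U)$ violates $\varphi$. Here $\xi_k(U)=1$ exactly when $B_k$ is lit.*
  - *If the group is $A_k$, then $C,B_1,\dots,B_{k-1}$ are all lit.*
  - *If the group is $B_k$, then $A_k$ is lit, while $C$ and all $A_i,B_i$ with $i<k$ are dark.*

*Proof.* Part (a) follows from $\Lambda\tau>4N^4$ and $\sigma\ge\tau$.

For (b), the gains of $r_\theta$ and $h_\theta$ are negative by (4). Since $e_\theta\le1/50$, we also have
$$g_{a_\theta}\le N^{-\theta}\big(\tfrac1{25}-1+2\tau+\tfrac14\big)+2\tau N^4<0.$$

For (c), all coordinates of the group are at most $2\sigma$. By (3), its links have gain at most $18\sigma-\frac12<0$. By (2), its gates other than clause players have gain at most $2\sigma q-\frac12+\frac18<0$. So the player with nonnegative gain is a head or a clause player, and its input is at least $-1/8$.

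For $c_K$, this forces $\iota\ge3/8$, $b_k\ge3/8$ for $k\in K^-$, and $\langle B_k\rangle<\sigma$ for $k\in K^+$. Hence $\iota\in U$ and $\xi(U)$ violates $K$. For the head of $A_k$, it forces $c,b_1,\dots,b_{k-1}\ge3/8$. For the head of $B_k$, it forces $p_k\ge3/8$, and it forces the lower groups to have total sum less than $\sigma$. ∎

We next measure how far a counter has advanced. Let $\nu_0(U)$ be 1 if $C$ is lit and 0 otherwise. For $1\le k\le m$, let
$$\nu_k=\begin{cases}2^{k-1}+\nu_{k-1}&\text{if }B_k\text{ is lit},\\ 2^{k-1}&\text{if }B_k\text{ is dark and }A_k\text{ is lit},\\ \nu_{k-1}&\text{if both are dark.}\end{cases}$$
By induction, $0\le\nu_k\le2^k$, and $\nu_k$ is nondecreasing in $U$. If $C,B_1,\dots,B_k$ are lit, then $\nu_k=2^k$.

Now fix a satisfying assignment $\xi^*$. Call a ring *trapped* if $L_1,L_2,L_3,A_{m+1}$ are dark and $\nu_m\le\xi^*$. Deleting players from $U$ preserves this property.

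**Lemma 4.3 (The counter cannot pass $\xi^*$).** *Suppose $U$ fits $x$ and $g_u(x)\ge0$. A ring that is trapped in $U$ is trapped in $U\cup\{u\}$.*

*Proof.* By Lemma 4.2(b), $u\notin L_1\cup L_2\cup L_3$. Since $\nu_m<2^m$, Lemma 4.2(c) gives $u\notin A_{m+1}$. It remains to bound $\nu_m$ when $u$ lights another dark group. We apply Lemma 4.2(c) in each case.

If $u$ lights $A_k$, then $\nu_{k-1}=2^{k-1}$, so $\nu_k$ does not change. If $u$ lights $B_k$, then $A_k$ is lit and $\nu_{k-1}=0$, so again $\nu_k$ does not change.

Suppose $u$ lights $C$. If some level has $A_k$ lit and $B_k$ dark, then $\nu_m$ does not depend on $\nu_0$. Otherwise $\nu_m$ rises from $\xi(U)$ to $\xi(U)+1$. We have $\xi(U)\le\xi^*$, and $\xi(U)$ violates $\varphi$. Hence $\xi(U)+1\le\xi^*$. ∎

*Proof of Theorem 4.1(a).* Given a pattern, assign each ring a rank and a *dormant set* as follows.

| rank | condition | dormant set |
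|---|---|---|
| 0 | $M$ and $L_3$ lit | $M$ |
| 1 | $M$ lit, $L_3$ dark, not trapped, $L_4$ lit | $L_2\cup L_3$ |
| 2 | $M$ lit, $L_3$ dark, not trapped, $L_4$ dark | $L_3\cup L_4$ |
| 3 | $M$ dark, $L_2\cup L_3$ lit | $M$ |
| 4 | trapped, $L_4$ lit | $L_2\cup L_3$ |
| 5 | trapped, $L_4$ dark | $L_3\cup L_4$ |

The cases are disjoint. They are exhaustive because a ring with $M,L_2,L_3$ dark is trapped.

*Step 1: dormant players have negative gain whenever $U$ fits $x$.* In ranks 0 and 3, Lemma 4.2(a) applies to all of $M$ if $L_3$ is lit. Otherwise $M$ is dark and $L_2$ is lit. Then part (a) of the lemma applies to $\iota$, part (b) to $L_1$, and part (c) to the counter.

The players of $L_3$ have negative gain by part (a) in ranks 1 and 2, and by part (b) in ranks 4 and 5. In these four ranks, if $L_4$ is lit then part (a) applies to $L_2$. If $L_4$ is dark then part (b) applies to $L_4$.

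*Step 2: condition (G1).* Let $D$ be the union of the dormant sets. It meets every pair in $M\times L_3$. In ranks 0, 2, 3 and 5 it also meets the pair $\{h_1,a_4\}$.

In ranks 1 and 4, the twist is the only interaction between $L_4$ and the other players outside $D$. In such a ring, change the weights of all three players of $L_4$ to $W/(2N^4)$. Both weighted coefficients of the twist then equal $-W$.

By (1), Lemma 3.2 applies. It gives a polynomial $\Psi_U$ that depends only on the vector of ranks and satisfies (G1).

*Step 3: deleting a player never lowers a rank.* This is clear in rank 0. From rank 1 or 2, either $M$ becomes dark and the rank is at least 3, or $M$ stays lit and $L_3$ stays dark. In the latter case the rank changes only if $L_4$ becomes dark or the ring becomes trapped, and both raise it. Rank 3 can change only to 4 or 5. Rank 4 can change only to 5, and rank 5 cannot change.

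*Step 4: adding a player $u$ preserves the rank if $g_u(x)\ge0$ at some $x$ that $U$ fits.* By Step 1, $u$ is not dormant. This settles ranks 0 and 3. In the other ranks, $L_3$ stays dark and $L_4$ keeps its status. A ring that is not trapped cannot become trapped by an addition, and a trapped ring stays trapped by Lemma 4.3.

Let $\operatorname{rk}(U)$ be the sum of the ranks of the rings. Each player affects at most one rank, so Steps 3 and 4 give (G2). Lemma 3.3 completes the proof. ∎

### 4.4 Stable points

We no longer assume that $\varphi$ is satisfiable. Fix a $\delta$-stable point and a ring. We write $X=0$ if every coordinate of the set $X$ vanishes.

**Lemma 4.4 (The counter at rest).**

- *(a) If $\iota=0$, all counter players are 0.*
- *(b) If $\iota=1$ and $L_3=0$, then $o_{m+1}=1$ or $(b_1,\dots,b_m)$ is a satisfying assignment.*

*Proof.* By (2), a gate with input at most $-1/4$ is 0. If $L_3=0$, a gate with input at least $1/4$ is 1. From (3) we obtain three facts about a relay.

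1. If $f\ge1$, the whole relay is 0.
2. If $f=0$ and $L_3=0$, its output is Boolean. Indeed, $u_T\ge1/4$ gives $g_{u_{T-1}}\ge\frac32-8^{-4}$. Then $u_{T-1}=1$, and so $u_T=1$. The output's input is therefore less than $-1/4$ or equal to $1/2$.
3. If $f=0$, $L_3=0$, the trigger is $1/2$ and there is no drag, the whole relay is 1. This follows by induction from the head.

For (a), every $f_k$ is at least 1. Fact 1 makes the relays of the $A_k$ zero, and then the $B_k$. The players $p_k$, $c_K$ and $c$ then have input at most $-1/2$.

For (b), we prove the following by downward induction on $k\le m$: the player $p_k$ and the head of $B_k$ are 0, and either $o_k=b_k=1$, or $o_k=0$ and $B_k=0$.

The hypothesis for larger indices gives $f_k=0$, so $o_k$ is Boolean. If $o_k=0$, then $B_k=0$ and $p_k=0$. If $o_k=1$, then $b_k$ is Boolean. Suppose $b_k=0$. Then $p_k=1$, so $C$ and all lower groups vanish as in (a). The relay $B_k$ now has trigger $1/2$ and no drag, which gives the contradiction $b_k=1$. Hence $b_k=1$ and $p_k=0$, and the head of $B_k$ has gain at most $-\frac12+\frac18$. This completes the induction.

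It follows that $b$ is Boolean, and that every $A_k$ has off-signal 0 and no drag. Suppose $b$ violates a clause $K$. Then $c_K=1$ and $c=1$. Let $k$ be the least index with $b_k=0$, or $m+1$ if there is none. The trigger of $A_k$ is $1/2$, so $o_k=1$. For $k\le m$ this would imply $b_k=1$. Therefore $k=m+1$. ∎

**Lemma 4.5 (The ring at rest).** *In ring $j$, either $b$ is a satisfying assignment, or $\frac14-\frac5N\le a_1\le\frac12+\frac5N$ and*
$$a_1>\tfrac14+\tfrac5N\ \Rightarrow\ \partial_{z_j}G\le\tfrac1N,\qquad a_1<\tfrac12-\tfrac5N\ \Rightarrow\ \partial_{z_j}G\ge-\tfrac1N.\tag{5}$$

*Proof.* Call $L_\theta$ *up* if $a_\theta\ge\frac14-\frac5N$, and *down* otherwise. Call it *free* if all its rivals are 0. Stability and (4) give the following rules.

- **(R1)** In a down latch, $r_\theta=0$. If $a_\theta<\frac12-\frac5N$, then $h_\theta=0$. In a free latch, $a_\theta>\frac14+\frac5N$ implies $r_\theta=1$, and $a_\theta>\frac12+\frac5N$ implies $h_\theta=1$.
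- **(R2)** A down latch with $e_\theta\le1/4$ is 0, since $g_{a_\theta}\le-N^{-\theta}/4$.
- **(R3)** All rivals of an up latch are 0.
- **(R4)** If $h_{\theta+1}=1$, then $L_\theta=0$.
- **(R5)** Let $L_\theta$ be free and $h_{\theta+1}=0$. If $e_\theta=1$ or $h_\theta>2N^{-2\theta}$, then $g_{a_\theta}\ge\frac34N^{-\theta}$, and so $a_\theta=h_\theta=1$.
- **(R6)** Let $\theta\in\{2,3\}$. If $L_\theta$ is free and up, and $e_\theta=0$, then $r_\theta=1$. Indeed, $h_\theta=0$ would give $g_{a_\theta}\le-N^{-\theta}/2$. So $h_\theta>0$, and (R1) gives $a_\theta\ge\frac12-\frac5N$ and $r_\theta=1$.

We first show that $L_3$ is down. Suppose it is up. Then $M=0$, so $L_3$ is free and $h_1=0$.

- If $L_2$ is up, then $L_4=0$ and $L_2$ is free. Rule (R6) gives $r_2=1$, (R5) gives $h_3=1$, and (R4) gives $L_2=0$. This is a contradiction.
- If $L_2$ is down, then $L_2=0$ by (R2), so $L_4$ is free. Rule (R6) gives $r_3=1$, (R5) gives $h_4=1$, and (R4) gives $L_3=0$. This is again a contradiction.

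Thus $L_3$ is down, and $h_3=0$.

*Case 1: $L_2$ is down.* Then $r_2=h_2=0$. Hence $L_3=0$ by (R2), and $L_1$ is free.

Suppose $h_1=1$. Then $L_4=0$ by (R4), and $\iota=0$ by (4). So $L_2$ is free, and (R5) gives $a_2=1$, a contradiction. Therefore $h_1\ne1$. By (R5), $h_1\le2N^{-2}$ and $o_{m+1}\ne1$.

Now (R2) gives $L_2=0$, and (4) gives $\iota=1$. By Lemma 4.4(b), $b$ satisfies $\varphi$.

*Case 2: $L_2$ is up.* Then $L_4=0$ and $\iota=0$. So $L_2$ is free, and the counter is 0 by Lemma 4.4(a). In particular $e_1=0$.

If $L_1$ were down, (R2) would give $M=0$. Then (R6) would give $r_2=1$, and (R5) would give $a_3=1$, although $L_3$ is down. Hence $L_1$ is up. It follows that $L_3=0$ and that $L_1$ is free.

By (R4), $h_2\ne1$. Rule (R5) then gives $h_2\le2N^{-4}$ and $h_1=e_2\neq1$. By (R1), $a_1\le\frac12+\frac5N$. Since $a_1$ is interior, its gain has absolute value at most $\delta$, and so
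$$\Big|\tfrac1N\big(r_1-1+\tfrac1{12}\partial_{z_j}G\big)+Nh_1\Big|\le\delta+4N^{-3}\le5N^{-3}.$$
If $a_1>\frac14+\frac5N$, then $r_1=1$ and $\partial_{z_j}G\le60/N^2$. If $a_1<\frac12-\frac5N$, then $h_1=0$ and $\partial_{z_j}G\ge-60/N^2$. This proves (5). ∎

*Proof of Theorem 4.1(b) and (c).* At a Boolean point the second alternative of Lemma 4.5 is impossible. This proves (c).

For (b), suppose that no ring holds a satisfying assignment. Then every $z_j$ lies in $[-20/N,1+20/N]$. Clip $z$ to $\hat z\in[0,1]^d$. This changes each partial derivative of $G$ by at most $20/N$. By (5),
$$\partial_{z_j}G(\hat z,y)>\tfrac{21}N\ \Rightarrow\ \hat z_j\le\tfrac{20}N,\qquad \partial_{z_j}G(\hat z,y)<-\tfrac{21}N\ \Rightarrow\ \hat z_j\ge1-\tfrac{20}N.$$
The gain of $y_j$ is $\partial_{y_j}G(z,y)/(48N)$. So $\partial_{y_j}G(\hat z,y)>21/N$ forces $y_j=1$, and $\partial_{y_j}G(\hat z,y)<-21/N$ forces $y_j=0$.

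The derivatives of $G$ are bounded by 1 on the unit cube, and $21/N\le\beta$. Hence $(\hat z,y)$ is a $\beta$-solution. ∎

## 5 Complexity of Nash Policies and of Policy Gradient

Let $\mathcal G(\varphi,G)$ be the Markov game obtained from Theorem 4.1 and Lemma 3.1, and put $\epsilon_0=N^{-66}$. Since $\epsilon_0\le\delta^2/(12nZ^2)$, every $\epsilon_0$-Nash policy rounds to a $\delta$-stable point. We write $\mathcal G(\varphi)$ for the case $d=1$, $G=0$, $\beta=1$.

**Theorem 5.1 (Formal Theorem 1.1).** *Given a turn-based OMPG with $\gamma=1/2$, and given $1/\epsilon$ in unary, computing an $\epsilon$-Nash policy is PPAD-complete. It remains PPAD-hard when each agent controls one state with two actions and the potentials $\Phi_s$ are $C^\infty$.*

*Proof.* Membership holds without the promise; see Appendix B.

For hardness, take an instance of a PPAD-complete problem. By the Cook–Levin theorem, construct a formula $\varphi$ whose satisfying assignments encode its solutions. The problem is total, so $\varphi$ is satisfiable. By Theorem 2.1, also reduce the same instance to a pair $(G,\beta)$.

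By Theorem 4.1(a) and Lemma 3.1(a), $\mathcal G(\varphi,G)$ is an OMPG with smooth potentials. By Theorem 4.1(b), every $\epsilon_0$-Nash policy yields a satisfying assignment or a $\beta$-solution. Either one solves the original instance. ∎

**Theorem 5.2 (Formal Theorem 1.3).**

- *(a) If a polynomial-time algorithm finds a deterministic $\epsilon_0$-Nash policy of $\mathcal G(\varphi)$ whenever this game is an OMPG, then P = NP.*
- *(b) The game $\mathcal G(\varphi)$ is an OMPG if and only if $\varphi$ is satisfiable.*
- *(c) Suppose a polynomial-time algorithm outputs, whenever $\mathcal G(\varphi)$ is an OMPG, a Boolean circuit computing an ordinal potential on its deterministic policies for some nonterminal state. Then NP = coNP.*

*Proof.* Take an ordinal potential at a nonterminal state, restricted to $\{0,1\}^n$. By Lemma 3.1(a), every local maximum under single-coordinate changes is a Nash policy. By Theorem 4.1(c), it yields a satisfying assignment. Together with Theorem 4.1(a), this proves (b).

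For (a), run the algorithm on $\mathcal G(\varphi)$ for its polynomial time bound, and test whether its output contains a satisfying assignment. This decides satisfiability.

For (c), again run the algorithm for its time bound. If it outputs no circuit, then $\varphi$ is unsatisfiable. Otherwise the circuit has a local maximum. If $\varphi$ is satisfiable, every local maximum is a Nash policy. If $\varphi$ is unsatisfiable, none is. So a local maximum that is not a Nash policy is an efficiently checkable certificate of unsatisfiability. ∎

**Theorem 5.3 (Formal Theorem 1.2).**

- *(a) Let $\varphi$ be satisfiable and $\epsilon>0$. For all sufficiently small $\eta>0$, (PGA) in $\mathcal G(\varphi,G)$ reaches an $\epsilon$-Nash policy from every initial policy.*
- *(b) Let $\varphi=\xi_1\wedge\dots\wedge\xi_m$. The OMPG $\mathc G(\varphi)$ has $n=O(m^2)$ agents and $\epsilon_0=1/\mathrm{poly}(m)$. Consider any sequence of policies with $x^{(0)}=0$ in which $x^{(t+1)}_u>x_u^{(t)}$ only if $g_u(x^{(t)})\ge0$. Then no $x^{(t)}$ with $t<2^m-1$ is $\epsilon_0$-Nash. This includes (PGA) with arbitrary positive step sizes, which may depend on the agent and the history.*

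*Proof.* With two actions, (PGA) adds $\frac\eta2\partial_uV^u_\rho(x)$ to $x_u$ and clips the result to $[0,1]$. By Lemma 3.1(a), the displacement $\Delta_u$ is zero or has the sign of $g_u(x)$.

(a) Every term $\Delta_u\partial_u\Phi(x)$ is nonnegative. Suppose $x$ is not $\epsilon$-Nash. By Lemma 3.1(a), some player has $|g_u(x)|\ge\epsilon$ and is at distance at least $\epsilon$ from her preferred endpoint. On the compact set $\{|g_u|\ge\epsilon\}$, both $|\partial_u\Phi|$ and $|\partial_uV^u_\rho|$ are bounded away from zero.

For small $\eta$, the step therefore increases $\Phi$ by at least $c_1\eta-c_2\eta^2>0$, where $c_1,c_2>0$ do not depend on $x$. Since $\Phi$ is bounded, this cannot continue forever.

(b) The pattern $U_t=\{u:x^{(t)}_u>\tau_u\}$ fits $x^{(t)}$. A player can enter it at the next step only if her gain at $x^{(t)}$ is nonnegative.

We claim that $\nu_m(U_{t+1})\le\nu_m(U_t)+1$. Deletions do not increase $\nu_m$, so it is enough to consider the newly lit groups. If some $B_k$ is among them, Lemma 4.2(c) shows that the only other possible one is $C$. Lighting $B_k$ changes nothing, and then lighting $C$ adds at most 1. If no $B_k$ is newly lit, then each newly lit $A_k$ has $\nu_{k-1}=2^{k-1}$ and changes nothing. Again $C$ adds at most 1. This proves the claim.

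Hence $\nu_m(U_t)\le t$. By induction and Lemma 4.2(b),(c), the sets $A_{m+1}$ and $L_1$ stay dark for $t<2^m-1$.

Suppose such an $x^{(t)}$ were $\epsilon_0$-Nash. Its rounding has $a_1\le\tau+\delta/2$. By Lemma 4.5, it therefore has $b=(1,\dots,1)$. Then every $B_k$ is lit in $U_t$, so $\nu_m(U_t)\ge2^m-1$. This is a contradiction. ∎

**Remark 1 (One state).** The affine game with payoffs $x_ug_u(x)/Z$ is itself a one-state OMPG whenever it has a smooth potential, and the rounding in Appendix A applies to it. All three theorems therefore also hold for two-action polymatrix games, with an ordinal potential defined on mixed strategies.

## 6 Further Discussion and Conclusions

In our games the numbers of agents, states and actions are polynomial and the effective horizon is 2. The distribution mismatch coefficient of the uniform distribution is at most $n+1$. With an exact potential, the bound of [17] would be polynomial. An ordinal potential can still guarantee that policy gradient arrives at an approximate equilibrium, but it leaves the search for one as hard as in general games. Any polynomial guarantee must therefore assume more, for instance a quantitative comparison between potential and value differences.

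**Open questions.**

**Few agents.** Our construction uses one agent per state. We do not know whether OMPGs with a fixed number of agents are tractable.

**Constant accuracy.** Our lower bounds concern inverse-polynomial accuracy. It is open whether PPAD-hardness persists when both $\epsilon$ and $\gamma$ are constants.

**Recognition.** Theorem 5.2 gives a lower bound only. We do not know whether recognizing OMPGs belongs to NP.

## A Omitted Materials: Section 3

*Proof of Lemma 3.1.* Divide the gains and $\delta$ by $Z$, so that we may assume $Z=1$. The states are $s_1,\dots,s_n$ and an absorbing state $\bot$ with zero rewards.

At $s_v$, agent $v$ chooses $a\in\{0,1\}$. She receives $\alpha_v$, and every other agent $u$ receives $J_{uv}a$. With probability $(1+a)/2$ the next state is uniform on $s_1,\dots,s_n$. Otherwise it is $\bot$.

Let $R^u_v$ be the expected reward of $u$ at $s_v$. It does not depend on $x_u$, and $\sum_vR^u_v=g_u(x)$. Write $\bar V^u=\frac1n\sum_vV^u_{s_v}$ and $X=\sum_vx_v$. The Bellman equations are
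$$V^u_{s_v}=R^u_v+\frac{1+x_v}4\,\bar V^u .$$
Averaging over $v$ gives $\bar V^u=4g_u(x)/(3n-X)$. Hence
$$V^u_{s_v}=R^u_v+\frac{1+x_v}{3n-X}\,g_u(x),\qquad \partial_uV^u_{s_v}=\Big(\frac{\mathbf 1[u=v]}{3n-X}+\frac{1+x_v}{(3n-X)^2}\Big)g_u(x).$$
The factor in parentheses is continuous and lies in $(0,1]$.

Since $g_u$ does not depend on $x_u$, a deviation to $x_u'$ changes $V^u_{s_v}$ by an amount with the sign of $(x_u'-x_u)g_u(x)$. The same is true of a smooth potential $\Phi$. So $\Phi_{s_v}=\Phi$ and $\Phi_\bot=0$ satisfy Definition 1. This proves (a).

For $v=u$ the factor is at least $1/(3n)$. An $\epsilon$-Nash policy therefore satisfies $(x_u'-x_u)g_u(x)\le3n\epsilon$ for all $u$ and $x_u'$. Move each player with $|g_u(x)|>\delta/2$ to her preferred endpoint. Each coordinate moves by at most $6n\epsilon/\delta\le\delta/2$, so each gain changes by at most $\delta/2$.

A player whose new gain exceeds $\delta$ in absolute value had an old gain of the same sign exceeding $\delta/2$ in absolute value. She is therefore at the correct endpoint. A Boolean coordinate cannot change, because it would have to move by 1. This proves (b). ∎

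## B Omitted Materials: Section 5

*Membership in PPAD.* This is standard [9, 15], and we recall the argument for turn-based tables. Values and policy gradients at rational policies are computed by solving linear systems of polynomial size. The (PGA) map with $\eta=1$ is thus a polynomial-time computable self-map of a product of simplices, with a polynomial Lipschitz constant. Finding an approximate fixed point of such a map is in PPAD [11].

By the optimality condition for Euclidean projection, an $\epsilon'$-approximate fixed point satisfies
$$(\pi_i'-\pi_i)^\top\nabla_{\pi_i}V^i_\rho(\pi)\le\mathrm{poly}\cdot\epsilon'\qquad\text{for all }i\text{ and }\pi_i'.$$
Fix the other agents' policies. By gradient domination [1, Lemma 4.1], agent $i$'s improvement from any starting state is at most $|\mathcal S|/(1-\gamma)$ times this bound, where $|\mathcal S|$ is the number of states. Taking $\epsilon'=\epsilon/\mathrm{poly}$ gives an $\epsilon$-Nash policy. ∎
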